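# The Multiobjective Proximal Step without Function Values: Tight Complexity under Absolute and Relative Stopping Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subproblem of the multiobjective proximal gradient method depends on the nonsmooth terms only through their proximal operators, yet existing inner solvers also evaluate these terms. We determine what the subproblem costs when only the proximal operators are available. Let $m\ge2$ be the number of objectives and let $K\gg m$ be the reciprocal of the normalized tolerance. Under an absolute criterion, the optimal number of proximal evaluations is $\Theta(mK)$ for deterministic methods and $\Theta(mK^{2/3}\log^{1/3}m)$ for randomized methods, whereas $\widetilde O(m\sqrt K)$ evaluations suffice with function values. A relative term in the criterion removes this gap. We give a primal–dual method that meets the hybrid criterion of Fan, Tang and Yang with $\widetilde O(m\sqrt K)$ proximal evaluations and no function values. This improves their cubic bound and is optimal up to logarithms among deterministic methods, even those that use values.

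## 1. Introduction

We study the inner step of proximal gradient methods for the problem
$$
\min_{x\in\mathbb R^n}\ (F_1(x),\dots,F_m(x)),\qquad F_i=f_i+g_i+h. \tag{MOP}
$$
All functions are convex. Each $f_i$ has an $L$-Lipschitz gradient, each $g_i$ is Lipschitz continuous, and $h$ is proper and lower semicontinuous.

Tanabe et al. (2019) extended the steepest descent method of Fliege and Svaiter (2000) to (MOP). Given $x\in\operatorname{dom}h$ and $\beta>0$, their method solves
$$
\min_u\ \Phi(u):=\max_{i\in[m]}\phi_i(u)+H(u), \tag{P}
$$
where
$$
\phi_i(u)=\langle\nabla f_i(x),u-x\rangle+g_i(u)-g_i(x),\qquad H(u)=h(u)-h(x)+\tfrac1{2\beta}\|u-x\|^2 .
$$
Such subproblems are usually solved approximately, with absolute errors (Schmidt et al., 2011) or relative errors (Fukuda and Graña Drummond, 2013). Fan et al. (2026) combine the two in a hybrid criterion. They meet it by a dual projected gradient method with an inner ADMM that uses the individual proximal operators of the $g_i$ and $h$. Their Remark 6 bounds the number of proximal evaluations by $O(\widehat\eta^{-3})$, where $\widehat\eta$ is the effective tolerance.

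That solver also needs the values of the $g_i$, both in the dual gradient and in the stopping test. In principle it should not. A proximal operator determines its function up to a constant (Moreau, 1965), and these constants cancel in (P). Moreover, a regularizer may be specified only through a shrinkage or denoising map (Gribonval and Nikolova, 2020), and splitting methods for one objective run without its values. We therefore ask:

> *How many proximal evaluations does (P) require when function values are unavailable?*

The closest results assume access to values. Woodworth and Srebro (2016) give tight bounds for sums under an oracle that returns values, gradients and proximal points. Carmon et al. (2021) minimize a maximum using values and gradients. With values, standard smoothing (Nesterov, 2005) already gives an $\eta$-optimal point of (P) in $\widetilde O(\eta^{-1/2})$ iterations. Multiobjective methods that avoid values exist for smooth objectives (Sonntag and Peitz, 2024), where the models are affine and the difficulty does not arise. We know of no earlier bound for the question above.

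Let $G$ be the Lipschitz scale of Assumption 1 below, let $\eta$ be the absolute tolerance, and put $K=\beta G^2/\eta$.

**Theorem 1.** *Let $m\ge2$ and $K\ge6000m$. The optimal worst-case number of oracle calls for (P), over all dimensions, is as follows.*

| Requirement | Proximal operators only | With function values |
|---|---|---|
| Absolute criterion, deterministic | $\Theta(mK)$ | $\widetilde\Theta(m\sqrt K)$ |
| Expected gap at most $\eta$, randomized | $\Theta(mK^{2/3}\log^{1/3}m)$ | $\widetilde O(m\sqrt K)$ |
| Hybrid criterion, deterministic | $\widetilde\Theta(m\sqrt K)$ | $\widetilde\Theta(m\sqrt K)$ |

*A tilde hides powers of $\log K$. The constants are absolute, except that those in the last row may depend on the relative error parameter.*

The column for proximal operators only is our contribution. It has three parts.

(1) We show that, under an absolute criterion, removing function values squares the deterministic dependence on the tolerance, up to logarithms. This happens for two objectives and does not happen for one. The exponents $1$ and $2/3$ are those of integrating a monotone function (Kiefer, 1957; Novak, 1992).

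(2) We give matching algorithms. Recovering each needed value by a separate quadrature would cost about $K^{3/2}$ calls per objective. Our method pays essentially for one quadrature, and it certifies the approximate optimality condition of Fan et al.

(3) We show that the hybrid criterion can be met without values in $\widetilde O(\widehat\eta^{-1/2})$ calls per objective, in place of $O(\widehat\eta^{-3})$ calls with values.

Section 2 fixes the oracle model. Section 3 treats the stopping criterion and the recovery of values. Section 4 presents the method, and Sections 5 and 6 prove the upper and lower bounds. Section 7 concludes.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\phi=(\phi_1,\dots,\phi_m)$. The unit simplex is $\Delta_m$, and $\partial_\epsilon$ is the $\epsilon$-subdifferential. Problem (P) has a unique solution $u^\star$, with value $\Phi^\star$. Put $D=\|u^\star-x\|$ and
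$$
\Lambda=1+\log m,\qquad \Gamma(K)=\sqrt{\Lambda K}\,\log^3(2\Lambda K).
$$

**Assumption 1.** A number $G>0$ is given such that every $\phi_i$ is $G$-Lipschitz and $\|\operatorname{prox}_{\beta h}(x)-x\|\le\beta G$.

The second condition is automatic when $h$ is an indicator function, and can always be enforced by increasing $G$. It implies that every point $\operatorname{prox}_{\beta h}(x-\beta s)$ with $\|s\|\le G$ lies within $2\beta G$ of $x$. In particular, $D\le2\beta G$.

**Definition 1 (oracle).** A method knows $x,\beta,G$ and the vectors $\nabla f_i(x)$. One *call* returns $\operatorname{prox}_{tg_i}(z)$ or $\operatorname{prox}_{th}(z)$, for an index $i$, a step $t>0$ and a point $z$ of its choice. In the model *with values*, a call may instead return $g_i(z)$ or $h(z)$. For randomized methods, the bound on the number of calls must hold in every run.

One call gives $\operatorname{prox}_{t\phi_i}(z)=\operatorname{prox}_{tg_i}(z-t\nabla f_i(x))$. The Moreau envelope $\phi_i^\mu(y)=\min_u\{\phi_i(u)+\|u-y\|^2/(2\mu)\}$ is convex, $G$-Lipschitz and $1/\mu$-smooth. It satisfies
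$$
0\le\phi_i-\phi_i^\mu\le\tfrac12\mu G^2,\qquad s:=\nabla\phi_i^\mu(y)=\frac{y-\operatorname{prox}_{\mu\phi_i}(y)}{\mu}\in\partial\phi_i(y-\mu s). \tag{1}
$$

We also need standard facts about entropy. For $\nu>0$, $r\in\mathbb R^m$ and $\lambda\in\Delta_m$, let
$$
\operatorname{smax}(r)=\nu\log\sum_i\exp(r_i/\nu),\qquad \pi=\nabla\operatorname{smax},\qquad \omega(\lambda)=\sum_i\lambda_i\log\lambda_i .
$$
Writing $\mathrm{KL}$ for relative entropy, we have
$$
\langle\lambda,r\rangle-\nu\omega(\lambda)=\operatorname{smax}(r)-\nu\,\mathrm{KL}(\lambda\|\pi(r)). \tag{2}
$$
In particular, $\max_i r_i-\langle\pi(r),r\rangle\le\nu\log m$. Furthermore, $\|\pi(r')-\pi(r)\|_1\le\|r'-r\|_\infty/\nu$, so that
$$
\operatorname{smax}(r')\le\operatorname{smax}(r)+\langle\pi(r),r'-r\rangle+\tfrac1{2\nu}\|r'-r\|_\infty^2. \tag{3}
$$
Pinsker's inequality states that $\mathrm{KL}(\lambda\|\lambda')\ge\frac12\|\lambda-\lambda'\|_1^2$.

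## 3. Inexactness analysis

We first restate Definitions 3 and 4 of Fan et al. (2026) and relate them to $\Phi^\star$. We then estimate differences of values by quadrature.

**Definition 2.** Let $\lambda\in\Delta_m$, $\epsilon\in\mathbb R_+^2$ and $\phi_\lambda=\langle\lambda,\phi\rangle+h$. Suppose that $u$ and $v:=u-\beta w$ lie in $\operatorname{dom}h$. The tuple $(u,w,\lambda,\epsilon)$ satisfies the *approximate optimality condition* if
$$
(x-v)/\beta\in\partial_{\epsilon_1}\phi_\lambda(u),\qquad \max_i\phi_i(v)-\langle\lambda,\phi(v)\rangle\le\epsilon_2. \tag{AOC}
$$
For fixed $\tau\in(0,1)$, its residual is
$$
\xi=\tfrac{\tau}{2\beta}\big(\|v-x\|^2-\|u-x\|^2\big)+\tfrac\beta2\|w\|^2+\phi_\lambda(v)-\phi_\lambda(u)+2\epsilon_1+\epsilon_2 .
$$
For fixed $\tau_0\in[0,1)$, the *stopping criterion* requires (AOC) and
$$
\xi\le\eta+\tfrac c\beta\|u-x\|^2,\qquad c:=\tfrac12(1-\tau)\tau_0. \tag{4}
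$$
We call it *absolute* if $c=0$ and *hybrid* if $c>0$. The effective tolerance is $\widehat\eta=\eta+cD^2/\beta$.

**Lemma 1.** *Every tuple satisfying (AOC) obeys*
$$
\max_i\phi_i(v)+h(v)-h(x)+\tfrac\tau{2\beta}\|v-x\|^2+\tfrac{1-\tau}{2\beta}\|u-x\|^2+\epsilon_1\le\Phi^\star+\xi. \tag{5}
$$
*If $w=0$, then $\frac1{2\beta}\|u-u^\star\|^2\le\Phi(u)-\Phi^\star\le\xi=2\epsilon_1+\epsilon_2$.*

*Proof.* The first part of (AOC) gives
$$
\Phi^\star+h(x)\ge\phi_\lambda(u)+\tfrac1{2\beta}\|u-x\|^2+\langle w,u^\star-u\rangle+\tfrac1{2\beta}\|u^\star-u\|^2-\epsilon_1 .
$$
The two terms containing $u^\star$ sum to at least $-\frac\beta2\|w\|^2$. Adding $\xi$ and using the second part of (AOC) proves (5). The last claim follows from (5) and strong convexity. ∎

The next lemma is the quadrature of Kiefer (1957) and Novak (1992), in the form we need.

**Lemma 2.** *Let $M=(M_1,\dots,M_m)$ have convex, differentiable, $G$-Lipschitz components. Fix $y,y'$ and put $R=2G\|y'-y\|$.*

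*(i) With at most $1+R/\delta$ gradients of each $M_i$, one can compute a vector $I(y,y';\delta)$ within $\delta$ of $M(y')-M(y)$ in the maximum norm.*

*(ii) With at most $3N+1$ gradients of each $M_i$, one can compute a random estimate of $M(y')-M(y)$ whose error $Z$ satisfies $\|Z\|_\infty\le R/N$ always, and $\mathbb E\|Z\|_\infty\le R\sqrt\Lambda\,N^{-3/2}$.*

*Proof.* Assume $R>0$. The $i$th difference is the integral over $[0,1]$ of
$$
\chi(t)=\langle\nabla M_i(y+t(y'-y)),\,y'-y\rangle .
$$
This function is nondecreasing, with total increase at most $R$. A Riemann sum on $N$ equal cells therefore has error at most $R/N$, which proves (i).

For (ii), first compute the increase $R_j$ of $\chi$ on each cell $j$. Estimate the mean of $\chi$ on that cell from $n_j=1+\lfloor NR_j/R\rfloor$ independent uniform samples. The resulting estimate is unbiased, and its error is at most $\sum_jR_j/N\le R/N$. It is a sum of at most $2N$ independent terms, each ranging over an interval of length $R_j/(Nn_j)\le R/N^2$. By Hoeffding's lemma, $Z_i$ is sub-Gaussian with variance proxy $R^2/(2N^3)$. The sub-Gaussian maximal inequality gives $\mathbb E\|Z\|_\infty\le R\sqrt{\log(2m)}\,N^{-3/2}$. ∎

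## 4. A primal–dual method without function values

In this section and in Section 5.1, we do not use the equality $\phi(x)=0$. We assume only that $\phi(b)$ is known at one *base point* $b$. For (P) one takes $b=x$. The randomized method will use another base point.

Let $0<\eta\le\beta G^2$, and set
$$
\varepsilon=\eta/27,\qquad \nu=\varepsilon/\Lambda,\qquad \mu=\nu/G^2,\qquad \kappa=\beta G^2/\nu=27\Lambda K .
$$
Let $T=2^d$ be the least power of two with $T\ge6\sqrt\kappa$. Put $\theta=3/T$ and $J=\lceil\log_2(24\kappa^2)\rceil$. We work with
$$
M_i=\phi_i^\mu-\phi_i^\mu(b)+\phi_i(b).
$$
By (1), we have $|M_i-\phi_i|\le\nu/2$, and each gradient of $M_i$ costs one call.

### 4.1. The iteration

The iteration combines the averaging scheme of Auslender and Teboulle (2006) with an entropic prediction and correction of the weights, in the spirit of Nemirovski (2004). Zhang and Lan (2022) use related primal–dual schemes with exact values. Here the weights accumulate estimates of the values over many steps. This avoids the error accumulation of a directly accelerated inexact oracle (Devolder et al., 2014).

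**Algorithm 1.** Set $p^0=q^0=\operatorname{prox}_{\beta h}(x)$ and $\lambda^0=(1/m,\dots,1/m)$. For $k=0,1,\dots,JT$:

1. Put $y^k=(1-\theta)p^k+\theta q^k$ and $s_i^k=\nabla M_i(y^k)$. Compute an estimate $r^k$ of $M(y^k)$ by (6) below.
2. If $k=JT$, put $\lambda=\pi(r^k)$ and $u=\operatorname{prox}_{\beta h}(x-\beta\sum_i\lambda_is_i^k)$. Return $(u,0,\lambda,(4\varepsilon,19\varepsilon))$.
3. Define $\ell_i^k(z)=r_i^k+\langle s_i^k,z-y^k\rangle$ and $A^k(z)=(1-\theta)\nu\log\lambda^k+\theta\ell^k(z)$, with a componentwise logarithm. Update
$$
\begin{aligned}
\hat\lambda^k&=\pi(A^k(q^k)),\\
q^{k+1}&=\operatorname{prox}_{\theta\beta h}\Big((1-\theta)q^k+\theta\big(x-\beta\textstyle\sum_i\hat\lambda_i^ks_i^k\big)\Big),\\
\lambda^{k+1}&=\pi(A^k(q^{k+1})),\\
p^{k+1}&=(1-\theta)p^k+\theta q^{k+1}.
\end{aligned}
$$

### 4.2. Estimating the values

Write $k=jT+l$ with $0\le l<T$, and call $j$ the *epoch* of $k$. Put
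$$
W_j=4^{-j}\beta G^2,\qquad \delta_j=\max\{W_j,\sqrt{\nu W_j}\}.
$$
If $l>0$, let $k'=k-2^a$, where $2^a$ is the largest power of two dividing $l$. These are the links of a binary indexed tree (Fenwick, 1994). Define
$$
r^k=\begin{cases}
\phi(b)+I(b,y^k;\delta_j), & l=0,\ W_j\ge\varepsilon,\\
r^{k-T}+I(y^{k-T},y^k;\delta_j), & l=0,\ W_j<\varepsilon,\\
r^{k'}+I(y^{k'},y^k;\delta_j/d), & l>0.
\end{cases} \tag{6}
$$
Once $W_j<\varepsilon$, the method stops returning to the base point. From then on, old errors are kept and only smaller ones are added.

**Lemma 3.** *Let $e^k=r^k-M(y^k)$ and $e=e^{JT}$. Then $\|e\|_\infty\le8\varepsilon$, and $\|e^k-e\|_\infty\le3\delta_j$ for every $k$ in epoch $j$.*

*Proof.* Let $j_0$ be the last epoch with $W_{j_0}\ge\varepsilon$. Then $j_0<J$ and $\delta_{j_0}=W_{j_0}<4\varepsilon$. Since $\delta_{j+1}\le\delta_j/2$, we have
$$
\|e\|_\infty\le\sum_{j\ge j_0}\delta_j\le2\delta_{j_0}\le8\varepsilon .
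$$
For $j\ge j_0$, the same summation gives $\|e^{jT}-e\|_\infty\le\delta_j$. For $j<j_0$, this norm is at most $\delta_j+2\delta_{j_0}\le2\delta_j$. Finally, at most $d$ links lead from $k$ to $jT$, so $\|e^k-e^{jT}\|_\infty\le\delta_j$. ∎

## 5. Convergence analysis

### 5.1. The absolute criterion

Errors of size $\eta$ in the values can move the solution by order $\sqrt{\beta\eta}$. Our certificate for (AOC), however, needs the iterates to settle within distance $\nu/G$. We therefore compare the whole run with the problem shifted by the *final* error $e$. This is legitimate because $e$ is a fixed vector once the run is fixed, and it enters only the analysis.

Let $\bar u$ minimize $\operatorname{smax}(M(\cdot)+e)+H$, and put $\bar\lambda=\pi(M(\bar u)+e)$. Then
$$
\bar u=\operatorname{prox}_{\beta h}\Big(x-\beta\sum_i\bar\lambda_i\nabla M_i(\bar u)\Big). \tag{7}
$$
Define
$$
\begin{aligned}
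\mathcal L(z,\lambda)&=\langle\lambda,M(z)+e\rangle+H(z)-\nu\omega(\lambda),\\
V_k&=\mathcal L(p^k,\bar\lambda)-\mathcal L(\bar u,\bar\lambda)+\tfrac1{2\beta}\|q^k-\bar u\|^2+\nu\,\mathrm{KL}(\bar\lambda\|\lambda^k).
\end{aligned}
$$
By (7), $\bar u$ minimizes the $1/\beta$-strongly convex function $\mathcal L(\cdot,\bar\lambda)$. Hence $p^k$, $q^k$ and $y^k$ all lie within $\sqrt{2\beta V_k}$ of $\bar u$.

**Lemma 4.** *If $k<JT$ lies in epoch $j$, then $V_{k+1}\le(1-\theta)V_k+6\theta W_j$.*

*Proof.* Drop the index $k$ and mark new iterates by $+$. Put $\zeta=e^k-e$, $Q=\|q^+-q\|^2$ and
$$
\mathcal L_\ell(z,\lambda')=\langle\lambda',\ell(z)\rangle+H(z)-\nu\omega(\lambda').
$$
The map $\ell-\zeta$ is the linearization of $M+e$ at $y$, and $p^+-y=\theta(q^+-q)$. Smoothness and convexity give
$$
\mathcal L(p^+,\bar\lambda)\le(1-\theta)\mathcal L(p,\bar\lambda)+\theta\mathcal L_\ell(q^+,\bar\lambda)-\theta\langle\bar\lambda,\zeta\rangle+\tfrac{\theta^2G^2}{2\nu}Q. \tag{8}
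$$

By (2), for all $z$ and $\lambda'\in\Delta_m$,
$$
\operatorname{smax}(A(z))=\theta\big[\langle\lambda',\ell(z)\rangle-\nu\omega(\lambda')\big]-(1-\theta)\nu\,\mathrm{KL}(\lambda'\|\lambda)+\nu\,\mathrm{KL}(\lambda'\|\pi(A(z))).
$$
Apply this identity at $(q^+,\bar\lambda)$ and at $(q,\hat\lambda)$, and compare the two values by (3). Discarding the term $-(1-\theta)\nu\,\mathrm{KL}(\hat\lambda\|\lambda)$, we obtain
$$
\theta\mathcal L_\ell(q^+,\bar\lambda)\le\theta\mathcal L_\ell(q^+,\hat\lambda)+(1-\theta)\nu\,\mathrm{KL}(\bar\lambda\|\lambda)-\nu\,\mathrm{KL}(\bar\lambda\|\lambda^+)+\tfrac{\theta^2G^2}{2\nu}Q. \tag{9}
$$

The point $q^+$ minimizes the $1/\beta$-strongly convex function $\theta\mathcal L_\ell(\cdot,\hat\lambda)+\frac{1-\theta}{2\beta}\|\cdot-q\|^2$. Thus
$$
\theta\mathcal L_\ell(q^+,\hat\lambda)\le\theta\mathcal L_\ell(\bar u,\hat\lambda)+\tfrac{1-\theta}{2\beta}\big(\|q-\bar u\|^2-Q\big)-\tfrac1{2\beta}\|q^+-\bar u\|^2. \tag{10}
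$$
Convexity and (2) also give
$$
\mathcal L_\ell(\bar u,\hat\lambda)\le\mathcal L(\bar u,\bar\lambda)-\nu\,\mathrm{KL}(\hat\lambda\|\bar\lambda)+\langle\hat\lambda,\zeta\rangle. \tag{11}
$$

Combine (8)–(11). The coefficient of $Q$ is $(\theta^2\kappa-\frac{1-\theta}2)/\beta$. It is nonpositive, because $\theta^2\kappa\le\frac14$ and $\theta\le\frac12$. Therefore
$$
V_{k+1}\le(1-\theta)V_k+\theta\big[\langle\hat\lambda-\bar\lambda,\zeta\rangle-\nu\,\mathrm{KL}(\hat\lambda\|\bar\lambda)\big].
$$
By Pinsker's inequality, the bracket is at most $\min\{2\|\zeta\|_\infty,\|\zeta\|_\infty^2/(2\nu)\}$. By Lemma 3, this is at most $6\min\{\delta_j,\delta_j^2/\nu\}=6W_j$. ∎

Lemma 4 controls both the output and the lengths of the integration segments.

**Theorem 2.** *Algorithm 1 returns a tuple satisfying (AOC) with $w=0$ and $\xi=\eta$. It makes $O(\Gamma(K))$ calls for $h$ and*
$$
O\big(G\|u^\star-b\|/\eta+\Gamma(K)\big)
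$$
*calls for each $g_i$.*

*Proof.* **Localization.** The point $p^0$ minimizes $H$, and (7) gives $\|p^0-\bar u\|\le\beta G$. Hence
$$
V_0\le\beta G^2+\tfrac12\beta G^2+\nu\log m\le32W_0 .
$$
Suppose $V_{jT}\le32W_j$. Lemma 4 preserves this bound throughout epoch $j$. Since $(1-\theta)^T<1/16$, it also gives $V_{(j+1)T}\le2W_j+6W_j=32W_{j+1}$. By induction, all $p^k,q^k,y^k$ with $jT\le k\le JT$ lie within
$$
\rho_j:=8\sqrt{\beta W_j}=8\cdot2^{-j}\beta G
$$
of $\bar u$. Note that $G\rho_j/\delta_j\le8\sqrt\kappa$.

**The certificate.** Write $y,r,s_i$ for the quantities at $k=JT$. By the definition of $e$, we have $r=M(y)+e$ exactly. The map $z\mapsto\sum_i\pi_i(M(z)+e)\nabla M_i(z)$ has Lipschitz constant $1/\mu+G^2/\nu=2\kappa/\beta$. Comparing Step 2 with (7) gives
$$
\|u-\bar u\|\le2\kappa\rho_J,\qquad \|u-y\|\le3\kappa\rho_J\le\nu/G .
$$
By (1), $s_i$ is a subgradient of $\phi_i$ at a point within $2\nu/G$ of $u$. Lipschitz continuity then gives $s_i\in\partial_{4\nu}\phi_i(u)$. Moreover, $(x-u)/\beta-\sum_i\lambda_is_i\in\partial h(u)$. This proves the first part of (AOC) with $\epsilon_1=4\varepsilon$.

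Next, $\|\phi(u)-r\|_\infty\le\nu+\nu/2+8\varepsilon$. Since $\lambda=\pi(r)$,
$$
\max_i\phi_i(u)-\langle\lambda,\phi(u)\rangle\le\nu\log m+3\nu+16\varepsilon\le19\varepsilon .
$$
Thus (AOC) holds, and $\xi=8\varepsilon+19\varepsilon=\eta$.

**The cost.** Apart from (6), each function is called $O(JT)$ times. We count the calls in (6) for one index $i$.

In epoch $j$, the step
$$
y^{k+1}-y^k=\theta(1-\theta)(q^{k+1}-p^k)+\theta(q^{k+1}-q^k)
$$
has norm at most $4\theta\rho_j$. For each $a<d$, there are $T/2^{a+1}$ links spanning $2^a$ steps, and their total length is at most $6\rho_j$. The third case of (6) therefore costs at most $T+96d^2\sqrt\kappa$ calls per epoch.

The second case uses a segment of length at most $3\rho_j$, and costs at most $1+48\sqrt\kappa$ calls.

For the first case, Lemma 1 gives $\|\bar u-u^\star\|\le\nu/G+\sqrt{2\beta\eta}\le2\sqrt{\beta\eta}$. Since $\sum_{j\le j_0}1/\delta_j\le2/\varepsilon$, the total cost of this case is at most
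$$
\sum_{j\le j_0}\Big(1+\frac{2G}{\delta_j}\big(\|u^\star-b\|+2\sqrt{\beta\eta}+\rho_j\big)\Big)=O\Big(\frac{G\|u^\star-b\|}{\eta}+J\sqrt\kappa\Big).
$$
Finally, $d,J=O(\log\kappa)$ and $T=O(\sqrt\kappa)$. ∎

**Remark 1.** With values, one can take $r^k=M(y^k)$, using $\phi_i^\mu(y)=\phi_i(y-\mu s)+\frac\mu2\|s\|^2$ with $s$ as in (1). The cost is then $O(\sqrt\kappa\log\kappa)$ calls per function. If $m=1$, the same bound holds without values, because the iterates do not depend on $r^k$.

### 5.2. The hybrid criterion

The term $GD/\eta$ is expensive when a long step must be computed accurately. A relative term excludes this situation.

**Theorem 3.** *Let $c>0$, $\eta\ge0$ and $\widehat\eta>0$, and put $\widehat K=\max\{1,\beta G^2/\widehat\eta\}$. Without function values or knowledge of $D$, criterion (4) can be met in*
$$
O\Big(m\big(\sqrt{\widehat K/c}+\Gamma(\widehat K)\big)\Big)
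$$
*calls.*

*Proof.* Run Algorithm 1 with $b=x$ and tolerances $\alpha_l=4^{-l}\beta G^2$, for $l=0,1,\dots$. Stop when its output satisfies $\alpha_l\le\eta+c\|u-x\|^2/\beta$. This is (4), since $\xi=\alpha_l$.

Lemma 1 gives $D^2\le2\|u-x\|^2+4\beta\alpha_l$. As $c<\frac12$,
$$
\eta+c\|u-x\|^2/\beta\ge\widehat\eta/2-\alpha_l .
$$
The test therefore succeeds whenever $\alpha_l\le\widehat\eta/4$, and the last tolerance is at least $\min\{\beta G^2,\widehat\eta/16\}$. The bounds of Theorem 2 grow geometrically with $l$, so the last one dominates their sum. It remains to use $D\le2\beta G$ and $GD/\widehat\eta\le\sqrt{\widehat K/c}$. ∎

**Remark 2.** Take a constant $\beta\le\tau/L$ in the outer method of Fan et al. The proof of their Lemma 3 shows that the unit step always passes their line search. With Theorem 3 as the inner solver, the whole method then needs no function values. If the initial level set is bounded, their Theorems 4 and 5 give bounded iterates and the rate $O(1/k)$ for $\eta_k=(k+1)^{-2}\log^{-2}(k+2)$. The first $N$ iterations cost $\widetilde O(N^2)$ calls per objective. Summing their inner bound gives $\widetilde O(N^7)$.

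### 5.3. A randomized method

Randomization is needed only once, to move the base point close to the solution.

**Theorem 4.** *Let $K\ge\Lambda$. Without function values, a randomized method finds $u$ with $\mathbb E\Phi(u)-\Phi^\star\le\eta$ in $O(m(K^{2/3}\Lambda^{1/3}+\Gamma(K)))$ calls.*

*Proof.* Put $N=\lceil K^{2/3}\Lambda^{1/3}\rceil\le2K$ and $\alpha=\beta G^2/N\ge\eta/2$. Run Algorithm 1 from the base point $x$ with tolerance $\alpha$, and call the resulting point $b$. This costs $O(m(N+\Gamma(K)))$ calls. We have $\|b-x\|\le2\beta G$ and $\Phi(b)-\Phi^\star\le\alpha$.

Apply Lemma 2(ii) on $[x,b]$ to the envelopes with parameter $\eta/G^2$. By (1) and $\phi(x)=0$, this gives a vector $\phi(b)+Z$ with
$$
\|Z\|_\infty\le4\alpha+\eta/2\le5\alpha,\qquad \mathbb E\|Z\|_\infty\le4\eta+\eta/2 .
$$
The functions $\phi_i+Z_i$ have the same proximal operators as the $\phi_i$, and their values at $b$ are known exactly. The point $b$ is $11\alpha$-optimal for this shifted problem, so it lies within $\sqrt{22\beta\alpha}$ of its solution.

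Run Algorithm 1 on the shifted problem, with base point $b$ and tolerance $\eta$. Since $G\sqrt{\beta\alpha}/\eta=K/\sqrt N\le N$, this again costs $O(m(N+\Gamma(K)))$ calls. Its output satisfies $\Phi(u)-\Phi^\star\le\eta+2\|Z\|_\infty$, which has expectation at most $10\eta$. Replacing $\eta$ by $\eta/10$ completes the proof. ∎

## 6. Lower bounds

Throughout this section, $x=0$, $f_i=0$ and $h=0$. We build one family of instances for both bounds without values, and then treat the model with values.

### 6.1. Hidden signs

Fix $N\ge1$, and put
$$
a=\frac{\beta G}{12},\qquad s_j=-\frac G2+\frac{Gj}{4N}\quad(0\le j\le N),\qquad \gamma=\frac{Ga}{8N^2}=\frac{\beta G^2}{96N^2}.
$$
For $\sigma\in\{-1,1\}^N$, let $\psi_\sigma$ be the continuous piecewise affine function with $\psi_\sigma(0)=0$ and the following slopes:

- $-G/2$ on $(-\infty,0)$, and $G/2$ on $(a,\infty)$;
- on the cell $((j-1)a/N,\,ja/N)$, slope $s_{j-1}$ if $\sigma_j=-1$, and $s_j$ if $\sigma_j=1$.

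This function is convex, and $\psi_\sigma(a)=-3Ga/8+\gamma\sum_j\sigma_j$. On the $m$-dimensional Euclidean space of pairs $(t,z)\in\mathbb R\times\mathbb R^m$ with $\sum_iz_i=0$, define
$$
g_i(t,z)=\psi_{\sigma^i}(t)+\tfrac G2z_i,\qquad i\in[m].
$$
Assumption 1 holds, and $\phi_i=g_i$.

**Lemma 5.** *Each proximal call can be answered by reading at most one sign $\sigma_j^i$, whose position depends only on the query.*

*Proof.* The $z$-part of the answer does not depend on the signs. For every $\sigma$, we have $s_j\in\partial\psi_\sigma(ja/N)$. Thus $\operatorname{prox}_{\varrho\psi_\sigma}$ maps $t_j:=ja/N+\varrho s_j$ to $ja/N$, for any step $\varrho>0$. By monotonicity, it maps $[t_{j-1},t_j]$ into the closed $j$th cell. The answer is then the minimizer over that cell, on which the slope depends only on $\sigma_j$. For queries outside $[t_0,t_N]$, no sign is needed. ∎

Let $S_i=\sum_j\sigma_j^i$ and $X_i=\gamma S_i+\frac G2z_i$. A bar denotes the average over $i$. Define
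$$
E(z)=\max_iX_i-\bar X-\frac{2\gamma^2}{\beta G^2}\sum_i(S_i-\bar S)^2 .
$$

**Lemma 6.** *Let $v=(t,z)$. Then $\Phi(v)-\Phi^\star\ge E(z)$. Moreover, $\xi\ge E(z)$ for every tuple satisfying (AOC) with $u-\beta w=v$.*

*Proof.* Put $C_0=-3Ga/8+a^2/(2\beta)$, and note that $\bar X=\gamma\bar S$. Evaluating $\Phi$ at the point with first coordinate $a$ and other coordinates $-2\gamma(S_i-\bar S)/G$ gives
$$
\Phi^\star\le C_0+\max_iX_i-E(z). \tag{12}
$$
For every $\tau'\in[0,1]$, the function $\psi_\sigma(t)+\tau't^2/(2\beta)$ is minimized at $a$. Taking $\tau'=1$ gives $\Phi(v)\ge C_0+\max_iX_i$, which proves the first claim.

Write $u=(t',z')$. By (5) and (12), the second claim follows if, for each $i$,
$$
\psi_{\sigma^i}(t)+\tfrac\tau{2\beta}t^2+\tfrac{1-\tau}{2\beta}t'^2+\epsilon_1\ge\psi_{\sigma^i}(a)+\tfrac1{2\beta}a^2. \tag{13}
$$
If $t>2a$, the first term alone is large enough. Otherwise, taking $\tau'=\tau$ reduces (13) to $\epsilon_1\ge(1-\tau)(a^2-t'^2)/(2\beta)$. This is clear if $t'\ge a$. If $t'<a$, test the first part of (AOC) at $(a,z')$ to obtain
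$$
\epsilon_1\ge\Big(\frac G4-\frac t\beta\Big)(a-t')\ge\frac{a(a-t')}{\beta}\ge\frac{\max\{0,a^2-t'^2\}}{2\beta}.
$$
This proves (13). ∎

### 6.2. Methods without function values

**Theorem 5.** *Let $m\ge2$ and $K\ge1200$. A deterministic method without values needs at least $mK/4800$ calls in dimension $m$ to guarantee either the absolute criterion or $\Phi(v)-\Phi^\star\le\eta$.*

*Proof.* Take $N=2\lfloor K/1200\rfloor$, so that $K/1200\le N\le K/600$. Run the method with all signs equal to $-1$, and suppose it makes fewer than $mN/4$ calls. Then more than $m/2$ indices have at least $N/2$ unread signs.

By Lemma 6, the output satisfies $\frac G2\max_iz_i\le\eta$. The numbers $\eta-\frac G2z_i$ are thus nonnegative with mean $\eta$, so at most $m/2$ of them exceed $2\eta$. Hence some index $i$ has at least $N/2$ unread signs and satisfies $\frac G2z_i\ge-\eta$.

Flip $N/2$ of these signs. The output does not change. Now $S_i-\bar S\ge N/2$ and $\sum_j(S_j-\bar S)^2\le N^2$, so
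$$
E(z)\ge\frac{\gamma N}2-\eta-\frac\gamma{48}\ge\frac{\gamma N}3-\eta=\frac{\eta K}{288N}-\eta>\eta .
$$
By Lemma 6, the method fails on the modified instance. ∎

**Remark 3.** For $m=2$, these instances lie in the plane. With values, the ellipsoid method applied to the envelopes finds an $\eta$-optimal point there in $O(\log K)$ calls. In fixed dimension, the separation for the optimality gap is therefore exponential.

The logarithmic factor in the randomized bound comes from the following estimate.

**Lemma 7.** *Let $Y_1,\dots,Y_{2^d}$ be real numbers. Let $Z_{ir}$, for $i\le2^d$ and $r\le d$, be independent sums of $B$ independent uniform signs. Then*
$$
\mathbb E\max_i\Big(Y_i+\sum_rZ_{ir}\Big)\ge\bar Y+d\sqrt{B/6}.
$$

*Proof.* Pair the indices, and keep from each pair $\{i,j\}$ the one with the larger value of $Y_i+Z_{i1}$. Put $Z=Z_{i1}-Z_{j1}$. The retained value has expectation $\frac12(Y_i+Y_j)+\frac12\mathbb E|Y_i-Y_j+Z|$. By symmetry and Hölder's inequality,
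$$
\mathbb E|Y_i-Y_j+Z|\ge\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{2B/3}.
$$
So the average retained value has expectation at least $\bar Y+\sqrt{B/6}$. Condition on all the $Z_{i1}$ and apply induction on $d$ to the retained indices. ∎

**Theorem 6.** *Let $m\ge2$ and $K\ge6000m$. A randomized method without values needs $\Omega(mK^{2/3}\log^{1/3}m)$ calls in dimension $m$ to guarantee $\mathbb E\Phi(v)-\Phi^\star\le\eta$.*

*Proof.* Let $2^d$ be the largest power of two not exceeding $\lfloor m/2\rfloor+1$. Then $d\ge1$, $2^d>m/4$ and $d\ge\frac13\log_2m$. Put $N_0=(K\sqrt d/2000)^{2/3}$. Since $N_0^{3/2}\ge3m\sqrt d$, we have $N_0\ge2d$. Let $N=2dB$ be the largest multiple of $2d$ not exceeding $N_0$. Then $N\ge N_0/2$ and $N^{3/2}\ge m$.

Choose all signs independently and uniformly, and suppose the method makes fewer than $mN/4$ calls. Condition on its random seed and on the signs it reads. The output is now fixed, while the unread signs remain independent and uniform.

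There is a set $\mathcal I$ of $2^d$ indices, each with at least $N/2$ unread signs. For each such index, select $d$ disjoint blocks of $B$ unread signs, and condition also on all signs outside these blocks. We have
$$
\max_iX_i-\bar X\ge\frac1m\sum_{i\in\mathcal I}\Big(\max_{j\in\mathcal I}X_j-X_i\Big).
$$
By Lemma 7, the right side has conditional expectation at least $\frac14\gamma d\sqrt{B/6}\ge\gamma\sqrt{dN}/14$. Unconditionally, $\mathbb E\sum_i(S_i-\bar S)^2\le mN$. Therefore
$$
\mathbb E\,E(z)\ge\gamma\Big(\frac{\sqrt{dN}}{14}-\frac m{48N}\Big)\ge\frac{\gamma\sqrt{dN}}{20}=\frac{\beta G^2\sqrt d}{1920N^{3/2}}>\eta .
$$
By Lemma 6, some choice of signs has expected gap larger than $\eta$. Hence at least $mN/4\ge mN_0/8$ calls are needed. ∎

### 6.3. Methods with function values

The last bound uses the construction of Woodworth and Srebro (2016, Section 4.1). We verify that it applies to (P) and to criterion (4).

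**Proposition 7.** *Let $m\ge2$ and $K\ge5000$. In sufficiently high dimension, a deterministic method needs $\Omega(m\sqrt K)$ calls to meet (4), for any $\tau,\tau_0$, even with values.*

*Proof.* Put $N=\lfloor\sqrt K/17\rfloor-1$, $\varrho=\beta G/(12(N+1))$ and $\alpha=\varrho/\sqrt{N+1}$. For orthonormal $o_0,\dots,o_N$ and $\iota_{ij}\in\{0,1\}$, the functions
$$
g_i(u)=\frac G2|\alpha-\langle o_0,u\rangle|+\frac G{4\sqrt N}\sum_{j=1}^N\iota_{ij}|\langle o_j-o_{j-1},u\rangle|
$$
are convex and $G$-Lipschitz.

Divide the calls into rounds, each ending when $\lceil m/2\rceil$ distinct indices have been queried in it. After round $j$, set $\iota_{ij}=0$ for those indices and $\iota_{ij}=1$ for the others. Choose $o_j$ orthogonal to all earlier queries and vectors.

A function queried in round $j$ splits into two parts. One depends only on the coordinates along $o_0,\dots,o_{j-1}$. The other is a nonnegative function of the remaining coordinates, which are zero at the query, and it vanishes there. So the first part determines both the value and the proximal point, and the answers are consistent.

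With fewer than $mN/2$ calls, round $N$ is not completed. Complete the construction with dummy calls, choosing $o_N$ orthogonal to the output $v=u-\beta w$. Each link occurs in at least $m/3$ functions. Averaging and the triangle inequality give
$$
\max_ig_i(v)\ge\frac{G\alpha}{12\sqrt N}\ge\frac{\varrho^2}\beta .
$$
All $g_i$ vanish at $\alpha\sum_jo_j$, a point of norm $\varrho$, and they have a common value at $0$. Thus
$$
\max_i\phi_i(v)-\Phi^\star\ge\frac{\varrho^2}{2\beta}=\frac{\beta G^2}{288(N+1)^2}>\eta .
$$
But (4) and (5) imply $\max_i\phi_i(v)\le\Phi^\star+\eta$, a contradiction. ∎

*Proof of Theorem 1.* For $K\ge m$, we have $\Gamma(K)=\widetilde O(\sqrt K)=O(K^{2/3})$. Also $GD/\eta\le2K$ and $\widehat K\le K$. Without values, the three rows follow from Theorems 2 and 5, from Theorems 4 and 6, and from Theorem 3 and Proposition 7, respectively. The column with values follows from Remark 1, Lemma 1 and Proposition 7. ∎

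## 7. Conclusion

The multiobjective proximal step can be computed and certified from the individual proximal operators alone, and the stopping criterion decides the cost. An absolute criterion forces the method to compare the decreases of the objectives accurately, which is as hard as numerical integration. Under the hybrid criterion, function values save at most logarithmic factors in the worst case.

Our bounds count calls in exact arithmetic, and we have not tested the method numerically. Whether the logarithmic factors in Theorem 3 can be removed remains open.

## References

Auslender, A., Teboulle, M. (2006). Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* 16, 697–725.

Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A. (2021). Thinking inside the ball: near-optimal minimization of the maximal loss. arXiv:2105.01778.

Devolder, O., Glineur, F., Nesterov, Y. (2014). First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146, 37–75.

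Fan, Z., Tang, L., Yang, X. (2026). An inexact proximal gradient method for composite multiobjective optimization with absolute and relative stopping criteria. arXiv:2611.22361.

Fenwick, P. M. (1994). A new data structure for cumulative frequency tables. *Softw. Pract. Exp.* 24, 327–336.

Fliege, J., Svaiter, B. F. (2000). Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51, 479–494.

Fukuda, E. H., Graña Drummond, L. M. (2013). Inexact projected gradient method for vector optimization. *Comput. Optim. Appl.* 54, 473–493.

Gribonval, R., Nikolova, M. (2020). A characterization of proximity operators. *J. Math. Imaging Vis.* 62, 773–789.

Kiefer, J. (1957). Optimum sequential search and approximation methods under minimum regularity assumptions. *J. Soc. Indust. Appl. Math.* 5, 105–136.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93, 273–299.

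Nemirovski, A. (2004). Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15, 229–251.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Math. Program.* 103, 127–152.

Novak, E. (1992). Quadrature formulas for monotone functions. *Proc. Amer. Math. Soc.* 115, 59–68.

Schmidt, M., Le Roux, N., Bach, F. (2011). Convergence rates of inexact proximal-gradient methods for convex optimization. *Adv. Neural Inf. Process. Syst.* 24.

Sonntag, K., Peitz, S. (2024). Fast multiobjective gradient methods with Nesterov acceleration via inertial gradient-like systems. *J. Optim. Theory Appl.* 201, 539–582.

Tanabe, H., Fukuda, E. H., Yamashita, N. (2019). Proximal gradient methods for multiobjective optimization and their applications. *Comput. Optim. Appl.* 72, 339–361.

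Woodworth, B., Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.

Zhang, Z., Lan, G. (2022). Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807.
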